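# Two Boxes Show that Invariant Integration Measures Have the $f$-Divergence Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Minematsu [1] characterized the measures $\int p_j\,G(p_i,p_j)\,dx$ between two probability densities that are unchanged by invertible transformations of a Euclidean feature space. They are exactly the measures of the $f$-divergence form $\int p_j\,g(p_i/p_j)\,dx$, with $g$ not necessarily convex. This paper derives the necessity of that form from a single computation. We place the densities on two boxes, stretch one box, and read off $G(a,b)=G(a/b,1)$. The proof works in every dimension and needs no regularity of $G$. It also removes the step from equal integrals to equal integrands, which the original argument asserts without proof.

**Index Terms:** $f$-divergence, integration measure, invariance, change of variables

## 1. Introduction

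A change of speaker or of recording conditions is often modeled as an invertible transformation of the acoustic feature space. A measure between distributions that survives every such transformation can be used without estimating the transformation. With this motivation, Qiao and Minematsu [1] showed that $f$-divergences [2, 3] are invariant, and that every invariant measure of integration type has their form. The second statement is their main theorem.

Related characterizations start from other hypotheses. Shore and Johnson [4] reach the same form by a variational argument from the coordinate invariance of an inference rule; see also Caticha [5]. Pardo and Vajda [6] obtain it from the data processing inequality on finite alphabets, where at least three letters are needed [7]. Recently, Trésor, van de Laar and de Vries [8] derived it from axioms on orderings of measures.

The argument in [1] transforms the integral for arbitrary densities, passes to an identity between integrands, and then specializes that identity. Can the conclusion be reached directly? We show that it can, because for suitable step densities the invariance equation is already the required identity. The idea of normalizing the second density to $1$ comes from [1], and testing on step functions is a standard device. Our contribution is a choice of densities and transformation that makes the remaining steps unnecessary.

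## 2. Invariance of $f$-divergence

Let the feature space $X$ be $\mathbb R^n$, or any nonempty open subset of it, with $n\ge1$. For probability densities $p_i,p_j$ on $X$, the $f$-divergence form with generator $g$ is

$$
f_{\rm div}(p_i,p_j)=\int p_j(x)\,g\!\left(\frac{p_i(x)}{p_j(x)}\right)dx. \tag{1}
$$

An integral weighted by $p_j$ is taken over $\{p_j>0\}$.

A *transformation* is an invertible map $h:X\to Y$ onto an open subset of $\mathbb R^n$, with $h$ and $h^{-1}$ continuously differentiable. It carries $p_i,p_j$ to the densities $q_i,q_j$ given by

$$
q_k(h(x))=\frac{p_k(x)}{|\det h'(x)|},\qquad k=i,j. \tag{2}
$$

A measure is *invariant* if, for every transformation, its values at $(p_i,p_j)$ and $(q_i,q_j)$ agree whenever both are defined. Infinite values are allowed. For completeness we begin with the standard proof of sufficiency.

**Theorem 1.** *Every measure of the form (1) is invariant.*

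**Proof.** Substitute $y=h(x)$. By (2), $q_i(y)/q_j(y)=p_i(x)/p_j(x)$ and $q_j(y)\,dy=p_j(x)\,dx$. ∎

Following [1], an *integration measure* is one of the form

$$
M(p_i,p_j)=\int p_j(x)\,G(p_i(x),p_j(x))\,dx. \tag{3}
$$

Here $G(a,b)$ is an arbitrary real function of $a,b>0$. Its boundary values $G(0,b)$ may be infinite, as they are for the symmetric KL-divergence. (If they are left undefined, omit $a=0$ below.) The main theorem says that this larger family has no further invariant members.

**Theorem 2.** *If the integration measure (3) is invariant, then*

$$
G(a,b)=G(a/b,1)\qquad\text{for all }a\ge0,\ b>0.
$$

*Hence $M$ has the form (1), with $g(t)=G(t,1)$.*

**Proof.** Fix $a$ and $b$. Take two closed boxes $A,B\subset X$ of positive volume whose projections on the first axis are disjoint, with the volume $|A|$ so small that $a|A|<1$ and $b|A|<1$. Put $p_i=a$ and $p_j=b$ on $A$, and spread the remaining mass of each density uniformly over $B$.

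Let $h$ stretch $A$ by the factor $b$ along the first axis and merely translate $B$. Explicitly, $h(x)=\big(\int_0^{x_1}w(s)\,ds,\,x_2,\dots,x_n\big)$, where $w$ is a smooth positive function on $\mathbb R$ equal to $b$ on the projection of $A$ and to $1$ on that of $B$.

The box $h(A)$ has volume $b|A|$, and on it $(q_i,q_j)=(a/b,1)$. The boxes $B$ and $h(B)$ have the same volume and the same positive density values, so they contribute the same finite number $R$ to (3). Invariance therefore reads

$$
b|A|\,G(a,b)+R\;=\;b|A|\,G(a/b,1)+R. \tag{4}
$$

Subtract $R$ and divide by $b|A|$. ∎

The conclusion is an identity for $G$ itself, so it applies to all pairs of densities and not only to the step densities used to find it. Both integrals in (4) are sums of two terms, so not even measurability of $G$ was used. When $X=\mathbb R^n$, we can take $w$ constant on each side of the gap between the projections. Invariance under smooth transformations of $\mathbb R^n$ onto itself is then enough.

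As in Theorem 2 of [1], the conclusion concerns the form of the measure. Convexity of $g$ cannot follow from invariance, since Theorem 1 holds for every $g$.

## 3. Comparison with the original proof

The proof in [1] has four steps:

1. Change variables in (3) for arbitrary densities (its Eq. 5).
2. Infer that the two integrands agree pointwise (its Eq. 6).
3. Rewrite $G$ as a function of the density ratio and the second density (its Eq. 7).
4. Set the second density equal to the Jacobian (its Eq. 8).

The difficulty lies in step 2. The reason offered is that otherwise some density would violate the integral identity, but no such density is constructed. The inference is not automatic, because densities must have total mass one.

For example, take $G(a,b)=(a/b-1)\log b$ and an affine $h$ with $|\det h'|=c\ne1$. For any two densities that are positive on the same set, and for which $M$ is defined,

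$$
M(q_i,q_j)=\int(p_i-p_j)\log\frac{p_j}{c}\,dx=M(p_i,p_j), \tag{5}
$$

since $\int(p_i-p_j)\,dx=0$. Yet $G(a/c,b/c)\ne G(a,b)$ whenever $a\ne b$. Thus, for a fixed transformation, equality of the integrals on all such pairs does not force equality of the integrands.

Equation (4) replaces all four steps. The box $B$ absorbs the mass constraint and then cancels, because it is not stretched. No localization argument, limit, derivative of $G$ or auxiliary functional equation is needed.

This comparison refers to the conference paper [1]. Its authors also published a journal treatment [9], whose text we have not consulted.

## 4. Other conventions

The proof of Theorem 2 is complete as it stands. We add two remarks for readers who set up the problem differently.

**1) Mass where $p_j$ vanishes.** Consider an invariant measure $\int_X F(p_i,p_j)\,dx$, where $F$ is defined on $[0,\infty)^2$, is finite for positive arguments, and satisfies $F(0,0)=0$. Use the same boxes with any $a,b\ge0$, and stretch $A$ by any factor $\lambda>0$. After cancellation we obtain

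$$
F(a,b)=\lambda F(a/\lambda,b/\lambda).
$$

Hence $F(a,b)=bF(a/b,1)$ for $b>0$, and $F(a,0)=aF(1,0)$ for $a>0$. This is (1) together with the usual kind of extra term, proportional to the mass of $p_i$ on $\{p_j=0\}$.

**2) Smooth positive densities only.** Let $X=\mathbb R^n$, and suppose that invariance under transformations $X\to Y$ is assumed only for smooth positive densities. Given such a pair, stretch at the variable rate $p_j$:

$$
h(x)=\Big(\int_0^{x_1}p_j(s,x_2,\dots,x_n)\,ds,\;x_2,\dots,x_n\Big).
$$

This is a variant of the probability integral transformation (compare [10]), and it realizes the choice made in step 4 above. It is smooth and injective with $\det h'=p_j>0$, so it is a transformation onto an open set $Y$. By (2), $q_j=1$ on $Y$ and $q_i\circ h=p_i/p_j$. Whenever the integrals are defined, invariance gives

$$
M(p_i,p_j)=\int_Y G(q_i,1)\,dy=\int_X p_j\,G(p_i/p_j,1)\,dx.
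$$

So $M$ has the form (1) on this class of densities as well.

## 5. Conclusions

An integration measure on an open subset of $\mathbb R^n$ is invariant exactly when it has the $f$-divergence form, with a generator that need not be convex. Sufficiency is a change of variables. Necessity follows by stretching one box until the second density equals $1$ on it, while another box holds the remaining mass.
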